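# ON THE BEST POSSIBLE RATES OF CONVERGENCE OF THE CROSS-VALIDATED MAXIMUM LIKELIHOOD KERNEL DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

> Let $J_n$ be the $L_1$ error of a kernel density estimate on $\mathbb R^d$ whose smoothing factor is chosen by likelihood cross-validation. The kernel is nonnegative, bounded, compactly supported and bounded away from zero near the origin. For every density of smoothness $s\ge4$ on $\mathbb R^d$, we show that $EJ_n$ is at least of order $n^{-2/(s+1)}$ if $d=1$ and $(\log n/n)^{2/(s+d)}$ if $d\ge2$. For every density with unbounded support and every sequence $\varepsilon_n\downarrow0$, the relation $J_n=O(\varepsilon_n^2)$ can hold in probability only if $\sum\varepsilon_n/n=\infty$, and almost surely only if $\sum\varepsilon_n/(n\log\log n)=\infty$. For radially nonincreasing kernels these results are sharp. The first bounds are attained, and each sequence $\varepsilon_n=n^{-o(1)}$ that passes the relevant series test is realized by a smooth, everywhere positive density.

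*AMS 2020 subject classifications.* Primary 62G07; secondary 62G20, 60G70.
*Key words and phrases.* Kernel estimate, likelihood cross-validation, lower bounds, series test, largest nearest neighbor link.

## 1. Introduction

Consider independent observations $X_1,X_2,\dots$ from a law $\mu$ on $\mathbb R^d$ with density $f$. Write $K_h=h^{-d}K(\cdot/h)$ and

$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$

Throughout, the kernel is a Borel function satisfying, for some positive $m$, $M$ and $r\le1$,

$$\int K=1,\qquad m1_{\{|x|\le r\}}\le K(x)\le M1_{\{|x|\le1\}}.\tag{K1}$$

For upper bounds we also require that

$$K(x)\text{ is a nonincreasing function of }|x|.\tag{K2}$$

The uniform, triangular, Epanechnikov and biweight kernels satisfy both conditions.

The likelihood cross-validation criterion of Habbema, Hermans and van den Broek (1974) and Duin (1976) is

$$L_n(h)=\frac1n\sum_{j=1}^n\log\hat f_j,\qquad \hat f_j=\frac1{n-1}\sum_{i\ne j}K_h(X_j-X_i).$$

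Let $h_n$ be any measurable choice with $L_n(h_n)\ge\sup_{h>0}L_n(h)-C_0/n$, where $C_0$ is fixed, and put $J_n=\int|f_{n,h_n}-f|$. Schuster and Gregory (1981) observed that the finiteness of $L_n(h_n)$ forces

$$h_n\ge D_n:=\max_{j\le n}\ \min_{i\le n,\ i\ne j}|X_i-X_j|.\tag{1.1}$$

The variable $D_n$ is called the *largest nearest neighbor link*.

On the line, $J_n\to0$ almost surely when $f$ has compact support [Chow, Geman and Wu (1983) and Devroye and Györfi (1985)]. Broniatowski, Deheuvels and Devroye [BDD] (1989) proved that stability of the sample extremes is necessary for consistency, and sufficient when the hazard rates are monotone in the tails. They also found that convergence can be very slow. Their Theorem 5 gives

$$n^\delta EJ_n\to\infty\quad\text{for every }\delta>0\tag{1.2}$$

when $K$ is Lipschitz, $\int f\log(1+f)<\infty$, and $f$ obeys a slow variation condition that places it in the Gumbel domain of attraction.

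Other work on the size of $h_n$ concerns densities with tails of a prescribed form [Hall (1987a, b)], or criteria restricted to a set on which $f$ stays away from zero [Hall (1982), Marron (1985) and van Es (1991)]. Similarly, $D_n$ and the maximal spacing have been studied under domain of attraction conditions [Deheuvels (1986)], for particular radial families [Penrose (1998) and Gupta and Iyer (2010)] and for densities bounded below on their support [see Penrose and Yang (2024)].

We ask how far (1.2) can be taken with no regular variation assumption. The first answer is that smoothness by itself slows the estimate down. Let $\mathcal F_s$ be the class of densities $f$ for which there are a constant $L$ and polynomials $P_x$ of degree less than $s$ such that

$$|f(y)-P_x(y)|\le L|y-x|^s\quad\text{for all }x,y\in\mathbb R^d.\tag{1.3}$$

For integer $s$, this class contains every density with bounded derivatives of order $s$ on $\mathbb R^d$. Set

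$$\rho_n=n^{-1/(s+1)}\ \text{ if }d=1,\qquad \rho_n=(\log n/n)^{1/(s+d)}\ \text{ if }d\ge2.$$

**THEOREM 1.** *Let $s\ge4$.*

(i) *Under* (K1), *every $f\in\mathcal F_s$ satisfies*

$$\lim_{t\downarrow0}\limsup_{n\to\infty}P(J_n<t\rho_n^2)=0,\quad\text{and hence}\quad\liminf_{n\to\infty}\rho_n^{-2}EJ_n>0.$$

*If $d\ge2$, then also $\liminf\rho_n^{-2}J_n>0$ almost surely.*

(ii) *Under* (K1) *and* (K2), *the density proportional to $(1-|x|^2)_+^s$ belongs to $\mathcal F_s$ and has $EJ_n=O(\rho_n^2)$.*

Unlike a minimax bound, part (i) applies to each member of the class. It identifies the rate at the most favorable density, and that rate deteriorates as $s$ grows. In particular, the usual rate $n^{-2/(4+d)}$ of kernel estimation is attained by no density in $\mathcal F_s$ when $s>4$, and by no density in $\mathcal F_4$ when $d\ge2$. The threshold $4$ is exact (Remark 1). For $d=1$, the example in part (ii) has power tails of the kind considered by Hall (1987a, b), and we claim no novelty for the order of $h_n$ in that case.

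Let $\mathcal F_\infty$ be the class of densities with bounded derivatives of all orders. From now on, $\varepsilon_n$ is a positive nonincreasing sequence tending to zero. We call it *slow* if $n^\delta\varepsilon_n\to\infty$ for every $\delta>0$.

**THEOREM 2.** (i) *Under* (K1), *for every $f\in\mathcal F_\infty$ and $\delta>0$, $n^\delta J_n\to\infty$ in probability. In particular,* (1.2) *holds.*

(ii) *Under* (K1) *and* (K2), *for every slow sequence there is a compactly supported $f\in\mathcal F_\infty$ with $EJ_n=O(\varepsilon_n^2)$ and $J_n=O(\varepsilon_n^2)$ almost surely.*

When the support is unbounded, a much stronger restriction holds, and it requires no smoothness. It is expressed by the conditions

$$\sum_n\frac{\varepsilon_n}{n}=\infty\tag{W}$$

and

$$\sum_{n\ge3}\frac{\varepsilon_n}{n\log\log n}=\infty.\tag{S}$$

**THEOREM 3.** (i) *Assume* (K1), *and let $f$ be any density with unbounded support. If $J_n=O_P(\varepsilon_n^2)$, then* (W) *holds. If $J_n=O(\varepsilon_n^2)$ with positive probability, then* (S) *holds. If $d\ge2$ and $f$ is radially symmetric, then $J_n=O_P(\varepsilon_n^2)$ already implies* (S).

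(ii) *Assume* (K1) *and* (K2), *and let $\varepsilon_n$ be slow. If* (W) *holds, there is an everywhere positive $f\in\mathcal F_\infty$ with $EJ_n=O(\varepsilon_n^2)$. If* (S) *holds, $f$ can be chosen so that, in addition, $J_n=O(\varepsilon_n^2)$ almost surely.*

Under (K1) and (K2), Theorems 2 and 3 describe all monotone rates available to smooth, everywhere positive densities. The rate $\varepsilon_n^2$ is attainable in the mean if and only if $\varepsilon_n$ is slow and satisfies (W). It is attainable almost surely if and only if $\varepsilon_n$ is slow and satisfies (S). For example, with any $\delta>0$:

| | Attained by some smooth positive density | Attained by no density with unbounded support |
|---|---|---|
| In the mean | $(\log n)^{-2}(\log\log n)^{-2}$ | $(\log n)^{-2}(\log\log n)^{-2-\delta}$ |
| Almost surely | $(\log n)^{-2}$ | $(\log n)^{-2}(\log\log n)^{-\delta}$ |

The factor $\log\log n$ separating (W) from (S) also appears in the condition of de Haan and Hordijk (1972) for strong stability of maxima; see Lemma 5 of BDD (1989). Neither test depends on the dimension. For $d\ge2$, however, radial densities cannot reach the limit set by (W). Our examples instead spread their mass along a branching tree.

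Sections 2 and 3 contain the lower bounds. Section 4 gives a general upper bound, which is applied to the examples in Sections 5 and 6. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$ or $h$. Inequalities are asserted for all large $n$. We write $B(x,h)$ for the open ball and $g_h=f*K_h$.

## 2. Smoothness forces oversmoothing

PROOF OF THEOREMS 1(i) AND 2(i). By (1.1) and Lemma 1 below,

$$J_n\ge c\min(D_n,1)^2-R_n,\qquad R_n=o(n^{-2/5})\ \text{a.s.}\tag{2.1}$$

Since $s\ge4$, we have $\rho_n^2\ge n^{-2/5}$. Theorem 1(i) now follows from Lemma 3 below, together with the Borel–Cantelli lemma when $d\ge2$. Theorem 2(i) follows because $\mathcal F_\infty\subset\mathcal F_s$ for every integer $s\ge4$. □

The first lemma is a pathwise form of the characteristic function argument in Lemmas 1 and 6 of BDD (1989).

**LEMMA 1.** *For every density $f$ there are $c>0$ and random variables $R_n$, with $R_n=O(\sqrt{\log n/n})$ a.s., such that for all $h>0$,*

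$$\int|g_h-f|\ge c\min(h,1)^2,\qquad\int|f_{n,h}-f|\ge c\min(h,1)^2-R_n.$$

PROOF. Let $\phi$, $\psi$ and $\phi_n$ be the characteristic functions of $f$, $K$ and the empirical measure. Fix $t\ne0$ with $|\phi(t)|\ge\frac12$ and put $R_n=|\phi_n(t)-\phi(t)|$. Hoeffding's inequality gives the stated order of $R_n$. The two integrals are at least $\frac12|1-\psi(ht)|$ and $\frac12|1-\psi(ht)|-R_n$, respectively. Moreover,

$$|1-\psi(ht)|\ge\int\{1-\cos(ht\cdot z)\}K(z)\,dz.$$

The right side is continuous and positive for $h>0$. It is asymptotic to a positive multiple of $h^2$ as $h\to0$, and tends to $1$ as $h\to\infty$. □

**LEMMA 2.** *Let $B_1,\dots,B_N$ be disjoint Borel sets, and suppose that $B_i$ contains every point at distance less than $h$ from a Borel set $A_i$. If $\mu(A_i)=1/n$, $\mu(B_i)\le\lambda/n$ and $N\lambda\le n/2$, then*

$$P(D_n<h)\le C\exp(-Ne^{-\lambda}),$$

*where $C$ is an absolute constant.*

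PROOF. Call $i$ a success if $B_i$ contains exactly one observation and that observation lies in $A_i$. A success implies $D_n\ge h$. Let $F$ be the event that there is no success.

Replace the sample size by an independent Poisson variable $\Pi$ of mean $n$. The successes are then independent, with probabilities $e^{-n\mu(B_i)}\ge e^{-\lambda}$, so $P(F)\le\exp(-Ne^{-\lambda})$. The number of observations outside $\bigcup B_i$ is independent of the configuration inside, and is Poisson with mean at least $n/2$. Its point probabilities are therefore at most $Cn^{-1/2}$. Hence $P(F,\Pi=n)\le Cn^{-1/2}P(F)$. Divide by $P(\Pi=n)\ge cn^{-1/2}$. □

**LEMMA 3.** *Let $f\in\mathcal F_s$. If $d=1$, then $P(D_n<t\rho_n)\le Ce^{-c/t}$ for all $t\ge1/n$. If $d\ge2$, then $P(D_n<c\rho_n)\le C\exp(-n^c)$.*

PROOF. All norms on the space of polynomials of degree less than $s$ are equivalent. By translation and scaling, such polynomials satisfy

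$$|P(x)|\le\frac Ch\int_x^{x+h}|P|\quad(d=1),\qquad\int_{B(x,2h)}|P|\le C\int_{B(x,h)}|P|.\tag{2.2}$$

*Case 1: $d=1$.* We use an inequality of Landau–Kolmogorov type. Let $1\le N\le n/6$ and choose $x_0$ with $\mu([x_0,\infty))=3N/n$. For $x\ge x_0$, apply (1.3) and (2.2) with $h=\rho_n$ to obtain

$$f(x)=P_x(x)\le\frac C{\rho_n}\Big(\frac{3N}n+L\rho_n^{s+1}\Big)\le\frac{C_1N}{n\rho_n},$$

where we may take $C_1\ge6$. Split $[x_0,\infty)$ into $3N$ consecutive intervals of mass $1/n$. Each has length at least $\rho_n/(C_1N)$. Group them into $N$ consecutive triples $B_i$, with middle intervals $A_i$. Lemma 2, with $\lambda=3$, gives

$$P\big(D_n<\rho_n/(C_1N)\big)\le C\exp(-e^{-3}N).$$

Take $N=\lfloor1/(C_1t)\rfloor$. If this is zero, the assertion is trivial.

*Case 2: $d\ge2$.* By (1.3) and (2.2),

$$\mu(B(x,2h))\le C\mu(B(x,h))+Ch^{s+d}\quad\text{for all }x\text{ and }h.\tag{2.3}$$

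Let $h=\kappa\rho_n$, with $\kappa>0$ to be chosen, and let $N=\lfloor h^{-1/2}\rfloor$. Fix $x_0$ with $f(x_0)>0$ and orthonormal vectors $u_1,u_2$. For $1\le i\le N$, consider the ball of radius $h$ centered at $x_0+4ihu_1+\tau u_2$. Its mass is continuous in $\tau$ and tends to zero as $\tau\to\infty$. At $\tau=0$ the mass is at least $ch^d>1/n$, because $f$ is continuous and $4Nh\to0$.

Thus each of these $N$ parallel lines contains a point $x_i$ with $\mu(B(x_i,h))=1/n$. The balls $B(x_i,2h)$ are disjoint. By (2.3), their masses are at most $\lambda/n$, where

$$\lambda=C+C\kappa^{s+d}\log n$$

and $C$ does not depend on $\kappa$. We have $N\lambda=o(n)$, and $Ne^{-\lambda}\ge n^c$ if $\kappa$ is small. Apply Lemma 2. □

## 3. Divergence of the series is necessary

PROOF OF THEOREM 3(i). Replacing $\varepsilon_n$ by $\max(\varepsilon_n,n^{-1/5})$ affects neither (W) nor (S). By (2.1), we may then replace each hypothesis on $J_n/\varepsilon_n^2$ by the same hypothesis on $D_n/\varepsilon_n$. Put

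$$Y_i=|X_i|,\qquad Y_n^*=\max_{i\le n}Y_i,\qquad\bar F(y)=P(Y_1>y),$$

$$y_k=\min\{y:\bar F(y)\le2^{-k}\},\qquad e_k=\varepsilon_{2^k}\qquad(k\ge1).$$

Then $\bar F(y_k)=2^{-k}$, and $y_k\to\infty$ because the support is unbounded. By Cauchy condensation, (W) is equivalent to $\sum e_k=\infty$. Likewise, (S) is equivalent to $\sum e_k/\log k=\infty$, and to $\sum_i2^ie_{2^i}/i=\infty$.

*The weak test.* Let $n=2^k$. With probability $(1-2/n)^{n-1}\to e^{-2}$, one of $Y_1,\dots,Y_n$ exceeds $y_k$ and all the others are at most $y_{k-1}$. On this event $D_n\ge y_k-y_{k-1}$. Hence $D_n=O_P(\varepsilon_n)$ implies

$$y_k-y_{k-1}\le Ce_k.\tag{3.1}$$

Since $y_k\to\infty$, (W) follows.

*A reduction for the other two assertions.* Let $I_i=\{2^i,\dots,2^{i+1}-1\}$ and $\ell=\lfloor i/4\rfloor$. Suppose that (3.1) holds and that, for some constant $A$,

$$y_{k+\ell}-y_k\le Ae_k\quad\text{for all but }O(2^{i/4})\text{ indices }k\in I_i.\tag{3.2}$$

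Using (3.1) at the exceptional indices, we get $\sum_{k\in I_i}(y_{k+\ell}-y_k)\le C2^ie_{2^i}$. On the other hand, this sum equals

$$\sum_{j=0}^{\ell-1}(y_{2^{i+1}+j}-y_{2^i+j})\ge\ell\,(y_{2^{i+1}}-y_{2^i})-C\ell^2e_{2^i}.$$

Therefore $y_{2^{i+1}}-y_{2^i}\le C2^ie_{2^i}/i$ for large $i$, which gives (S). It remains to verify (3.1) and (3.2) in the two cases.

*The strong test.* By the Hewitt–Savage zero–one law, $\limsup D_n/\varepsilon_n$ is a.s. constant. Our hypothesis makes this constant finite, say less than $A$. In particular, (3.1) holds. Also, a.s. only finitely many of the events $\{Y_n>Y_{n-1}^*+A\varepsilon_n\}$ occur. Lévy's conditional Borel–Cantelli lemma yields

$$\sum_n\bar F(Y_{n-1}^*+A\varepsilon_n)<\infty\quad\text{a.s.}$$

Put $w_k=2^k\bar F(y_k+Ae_k)$ and $E_k=\{Y^*_{2^{k+1}}\le y_k\}$. Grouping the terms with $2^k<n\le2^{k+1}$ shows that $Z=\sum w_k1_{E_k}$ is a.s. finite. Now $P(E_k)\ge1/16$. Choose $T$ with $P(Z>T)\le1/32$. Then

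$$T\ge E(Z;Z\le T)\ge\tfrac1{32}\sum_kw_k.$$

Consequently $w_k\le2^{-\ell}$ for all but $O(2^\ell)$ indices $k$. This inequality means that $y_{k+\ell}\le y_k+Ae_k$, so (3.2) holds.

*The radial case.* Here (3.1) is already known. Suppose that (S) fails. Monotonicity then gives $e_k=O(k^{-1}\log k)$. Choose $A$ such that $P(D_n>A\varepsilon_n)<1/4$ for large $n$. Let $k\in I_i$ be large, put $n=2^{k+\ell}$, and suppose that $y_{k+\ell}-y_k>Ae_k$.

With probability at least $1-e^{-1}$, the outermost observation has norm greater than $y_{k+\ell}$. It is then farther than $Ae_k$ from every observation of norm at most $y_k$. The expected number of observations of norm greater than $y_k$ is $2^\ell\le k^{1/4}$. Given the norms, the directions are independent and uniform. Since $y_k\ge1$ and $d\ge2$, each such observation other than the outermost lies within $Ae_k$ of the outermost with conditional probability at most $Ce_k$. Thus

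$$P(D_n>A\varepsilon_n)\ge P(D_n>Ae_k)\ge1-e^{-1}-Ck^{1/4}e_k>\tfrac14,$$

which is impossible. So (3.2) holds with no exceptional indices for large $i$. This gives (S), a contradiction. □

## 4. The largest link controls the error

To prove sharpness, we need to know that cross-validation does not exceed the bound (1.1) by much. Put $v_n=1$ if $f$ has compact support and $v_n=(\log n)^d$ otherwise. Let

$$\theta_n=n^{-1/(4+d)},\qquad\tau_n=(v_n/n)^{1/(4+d)}.$$

With the convention $0/0=0$, we use the conditions

$$f(x)\le Ce^{-c|x|}\quad\text{for all }x,\tag{A1}$$

$$\chi_f^2(h):=\int\frac{(f-g_h)^2}{g_h}\le Ch^4(1+h)^d\quad\text{for all }h>0,\tag{A2}$$

$$P(D_n<t\theta_n)\le C(e^{-c/t}+n^{-2})\quad\text{for all }t>0.\tag{A3}$$

By Lemma 3, every $f\in\mathcal F_4$ satisfies (A3). In this section, $\|\cdot\|_q$ is the norm in $L_q(P)$.

**THEOREM 4.** *Under* (K1), (K2) *and* (A1)–(A3),

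$$EJ_n\le C\{E\min(D_n,1)^2+\tau_n^2\}\quad\text{and}\quad J_n=O\big(D_n^2+n^{-2/(5+d)}\big)\ \text{a.s.}$$

PROOF. By (A2) and the Cauchy–Schwarz inequality, $\int|g_h-f|\le Ch^2$ for $h\le1$. Since $J_n\le2$,

$$J_n\le C\min(h_n,1)^2+V_n,\qquad V_n=1_{\{h_n\le1\}}\int|f_{n,h_n}-g_{h_n}|.$$

Lemma 4 below gives $P(h_n>Ah)\le P(D_n>rh)+C(\tau_n/h)^{4+d}$ for $\tau_n\le h\le h_0$. Integrating against $h\,dh$, we obtain

$$E\min(h_n,1)^2\le C\{E\min(D_n,1)^2+\tau_n^2\}.$$

Next apply the second bound of Lemma 4 to the $O(\log n)$ powers of $2$ in $[n^{-1/(5+d)},h_0]$. The Borel–Cantelli lemma shows that $\min(h_n,1)=O(D_n+n^{-1/(5+d)})$ a.s.

To treat $V_n$, put $\Delta(a)=\sup_{a\le h\le2a}\int|f_{n,h}-g_h|$ for $a\le1$. Write $K=\int_0^M1_{\{K>t\}}\,dt$. By (K2), the sets $\{K>t\}$ are balls about the origin. Hence, for $a\le h\le2a$,

$$|f_{n,h}(x)-g_h(x)|\le Ma^{-d}\sup_B|\mu_n(B)-\mu(B)|,$$

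where $\mu_n$ is the empirical measure and $B$ ranges over the balls with center $x$ and radius at most $2a$.

The supremum is distributed as $\sup_{t\le p}|U_n(t)-t|$, where $U_n$ is the uniform empirical distribution function and $p=\mu(B(x,2a))$. Its $L_2$ norm is at most $C\sqrt{p/n}$. For $p\le\frac12$, this is Doob's inequality for the martingale $(U_n(t)-t)/(1-t)$. For $p>\frac12$, use that case and the symmetry $t\mapsto1-t$. Since $p\le Ca^de^{-c|x|}$ by (A1), integration in $x$ gives

$$\|\Delta(a)\|_2\le C(na^d)^{-1/2}.\tag{4.1}$$

Let $a$ range over the powers of $2$ in $[1/(2n),1/2]$. By (1.1), (A3), (4.1) and $\Delta(a)\le2$,

$$\begin{aligned}EV_n&\le2P(D_n<1/n)+\sum_a\|\Delta(a)\|_2\,P(D_n\le2a)^{1/2}\\&\le C\frac{\log n}n+C\sum_a(na^d)^{-1/2}e^{-c\theta_n/a}\le C\theta_n^2.\end{aligned}$$

Finally, changing one observation changes $\Delta(a)$ by at most $2/n$. The bounded difference inequality [McDiarmid (1989)] therefore gives

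$$P\big(\Delta(a)>E\Delta(a)+n^{-2/5}\big)\le\exp(-n^{1/5}/2).$$

By (A3), $h_n\ge\theta_n/\log^2n$ eventually a.s. Thus $V_n=O(\theta_n^2\log^dn)=o(n^{-2/(5+d)})$ a.s. □

**LEMMA 4.** *Assume* (K1), (K2), (A1) *and* (A2). *There are positive constants $A$, $C$ and $h_0\le1$ such that, for $\tau_n\le h\le h_0$,*

$$P(h_n>Ah,\ D_n\le rh)\le C(\tau_n/h)^{4+d}.$$

*If also $h\ge n^{-1/(5+d)}$, the right side may be replaced by $Cn^{-2}$.*

PROOF. Put $\Lambda(h)=L_n(h)-n^{-1}\sum_j\log f(X_j)$. Since $Ef(X_1)^{-1/2}=\int\sqrt f<\infty$, Markov's inequality provides a constant $T$ such that $n^{-1}\sum_j\log f(X_j)\ge-T$ with probability at least $1-e^{-n}$. Fix $H\ge1$ with $\log(M/H^d)+T\le-1$.

By (A1), there is a ball $S=S_n$, of radius at least $1$ and volume $O(v_n)$, such that $\mu(S^c)\le n^{-3}$ and $\int_{S^c}g_h\le n^{-3}$ for all $h\le H$. Let $\Omega_n$ be the event that all $n$ observations lie in $S$ and $n^{-1}\sum_j\log f(X_j)\ge-T$. Then $P(\Omega_n^c)\le2n^{-2}$, and

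$$\Lambda(h)\le-1\quad\text{for all }h\ge H\text{ on }\Omega_n.\tag{4.2}$$

Now let $\tau_n\le h\le H$, and put $\eta=1/((n-1)h^d)$ and $g=g_h+\eta$. Note that

$$v_n\eta\le2h^4(\tau_n/h)^{4+d},\qquad nh^4\ge n^{1/5}.\tag{4.3}$$

We use a covering argument familiar from Devroye and Wagner (1980). Partition $\mathbb R^d$ into cubes $Q$ of diameter $rh$. On $Q$ we have $g_h\ge mh^{-d}\mu(Q)$, so $\int_Qf/g_h\le h^d/m$. Counting cubes gives

$$\int_S\frac f{g_h}\le Cv_n,\qquad\sup_y\int K_h(x-y)\frac{f(x)}{g_h(x)}\,dx\le C.\tag{4.4}$$

Let $\gamma(u)=u-1-\log u\ge0$, and define

$$W=\frac1n\sum_j1_S(X_j)\frac{\hat f_j-g_h(X_j)}{g(X_j)},\qquad\Gamma=\frac1n\sum_j\gamma\Big(\frac{\hat f_j}{g(X_j)}\Big).$$

With all functions evaluated at $X_j$, we have

$$\log\hat f_j=\Big(\log g-\frac\eta g\Big)+\frac{\hat f_j-g_h}g-\gamma\Big(\frac{\hat f_j}g\Big).$$

The first term on the right lies between $\log g_h$ and $\log g$. Hence, on $\Omega_n$,

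$$\frac1n\sum_j\log\frac{g_h}f(X_j)+W-\Gamma\ \le\ \Lambda(h)\ \le\ \frac1n\sum_j\log\frac gf(X_j)+W.\tag{4.5}$$

*Step 1: $W$ is negligible.* For i.i.d. variables $\xi_i$ and $q\ge2$, the inequality of Rosenthal (1970) gives

$$\Big\|\sum_{i=1}^N(\xi_i-E\xi_i)\Big\|_q\le C_q\big\{(N\operatorname{Var}\xi_1)^{1/2}+(NE|\xi_1|^q)^{1/q}\big\}.\tag{4.6}$$

In particular, a sum $Z$ of i.i.d. variables with values in $[0,M]$ satisfies

$$\|Z-EZ\|_q\le C_q(1+EZ)^{1/2}.\tag{4.7}$$

For $I\subset\{1,\dots,n\}$ with $|I|=\lfloor n/2\rfloor$, put

$$w(x)=\frac{1_S(x)}{|I|\,g(x)}\sum_{i\in I}\{K_h(x-X_i)-g_h(x)\},\qquad W_I=\frac1{n-|I|}\sum_{j\notin I}w(X_j).$$

The average of $W_I$ over all such $I$ is $W$, so $\|W\|_q\le\|W_I\|_q$. By (4.7),

$$\|w(x)\|_q\le C_q1_S(x)(\eta/g(x))^{1/2}\le C_q.$$

Minkowski's inequality, (4.3) and (4.4) then give $\|\int w^2f\|_{q/2}\le C_qv_n\eta\le C_qh^4$. Applying (4.6) conditionally on $(X_i)_{i\in I}$, we find

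$$\Big\|W_I-\int wf\Big\|_q\le C_q(n^{-1/2}h^2+n^{-1+1/q}).\tag{4.8}$$

Next, $\int wf$ is the centered average of the variables $\zeta(X_i)$, $i\in I$, where

$$\zeta(y)=\int_SK_h(x-y)\frac{f(x)}{g(x)}\,dx.$$

By (4.4), $0\le\zeta\le C$. By Jensen's inequality and (A2),

$$E(\zeta(X_1)-1)^2\le\int g_h\Big(1_S\frac fg-1\Big)^2\le n^{-3}+2\chi_f^2(h)+2\eta\operatorname{vol}(S)\le Ch^4.$$

So (4.6) bounds $\|\int wf\|_q$ by the right side of (4.8) as well. In view of (4.3), $\|W\|_{40}\le Cn^{-1/10}h^4$. Thus, for each fixed $\delta>0$,

$$P(|W|>\delta h^4)\le C_\delta n^{-4}.\tag{4.9}$$

*Step 2: large smoothing factors have small likelihood.* Put $\tilde g=g_h+\eta1_S$ and $\omega=\eta\operatorname{vol}(S)$. Lemma 1 gives

$$\int(\sqrt f-\sqrt{g_h})^2\ge\tfrac14\Big(\int|f-g_h|\Big)^2\ge c^2h^4,$$

while $\int(\sqrt{\tilde g}-\sqrt{g_h})^2\le\omega$. Therefore

$$\int\sqrt{f\tilde g}=1+\frac\omega2-\frac12\int(\sqrt f-\sqrt{\tilde g})^2\le1+\frac\omega2-\frac12(ch^2-\sqrt\omega)_+^2.$$

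By (4.3), there are constants $A_0\ge1$ and $c_1>0$ such that this is at most $1-2c_1h^4$ for $A_0\tau_n\le h\le H$. Markov's inequality, applied to $\prod_j(\tilde g/f)^{1/2}(X_j)$, yields

$$P\Big(\frac1n\sum_j\log\frac{\tilde g}f(X_j)>-3c_1h^4\Big)\le\exp(-c_1nh^4/2).$$

On $\Omega_n$, $g$ and $\tilde g$ agree at all observations. By (4.5) and (4.9),

$$P(\Omega_n,\ \Lambda(h)>-2c_1h^4)\le Cn^{-4}.$$

Apply this at the $O(n\log n)$ points $He^{-i/n}$, $i\ge0$, that lie in $[A_0\tau_n,H]$. By (K2), $\Lambda(a)+d\log a$ is nondecreasing in $a$. So $\Lambda(a)$ exceeds its value at the next grid point above $a$ by at most $d/n$, which is $o(a^4)$ uniformly. Together with (4.2), this shows that outside an event of probability $Cn^{-2}$,

$$\Lambda(a)\le-\min(c_1a^4,1)\quad\text{for all }a\ge A_0\tau_n.\tag{4.10}$$

*Step 3: the likelihood is not too small when $h\ge D_n/r$.* We have $E(f/g_h)(X_1)=1+\chi_f^2(h)$. By Markov's inequality and (A2), for a suitable $C_2$,

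$$P\Big(\frac1n\sum_j\log\frac{g_h}f(X_j)<-C_2h^4\Big)\le e^{-nh^4}.\tag{4.11}$$

If $D_n\le rh$, then $\hat f_j\ge m\eta$ for all $j$. Hence, on $\Omega_n\cap\{D_n\le rh\}$, $\Gamma$ equals $\Gamma'=n^{-1}\sum_ju(X_j)T_j$, where

$$u=1_S\frac\eta g,\qquad T_j=\frac{g(X_j)}\eta\,\gamma\Big(\frac{\hat f_j}{g(X_j)}\Big)1_{\{\hat f_j\ge m\eta\}}.$$

Here $0\le u\le1$, and $Eu(X_1)\le Cv_n\eta$ by (4.4).

Condition on $X_j$, and put $Z=\hat f_j/\eta$, $\nu=g(X_j)/\eta$ and $\xi=|Z-\nu|/\sqrt\nu$. The conditional mean of $Z$ is $\nu-1$, so (4.7) bounds each conditional moment of $\xi$ by a constant. If $Z\ge\nu/2$, then $T_j\le2\xi^2$. If $m\le Z<\nu/2$, then $\nu\le4\xi^2$, and

$$T_j\le\nu\log(\nu/m)\le\nu^2/m\le16\xi^4/m.$$

It follows that $E(T_j^q\mid X_j)\le C_q$ for every $q$. In particular,

$$P(\Gamma'>h^4)\le Cv_n\eta/h^4\le C(\tau_n/h)^{4+d}.\tag{4.12}$$

Suppose also that $h\ge n^{-1/(5+d)}$, and let $\delta=1/(6+d)$. The moment bound gives $P(\max_jT_j>n^\delta)\le Cn^{-2}$. By (4.3), $Eu(X_1)=o(n^{-\delta}h^4)$ uniformly in $h$. Since $e^u\le1+2u$ on $[0,1]$,

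$$P\Big(\sum_ju(X_j)>n^{1-\delta}h^4\Big)\le\exp\{2nEu(X_1)-n^{1-\delta}h^4\}\le n^{-2}.$$

In this range, therefore, the bound in (4.12) improves to $Cn^{-2}$.

*Conclusion.* Combine (4.5), (4.9), (4.11) and (4.12). Outside an event whose probability is as stated in the lemma, (4.10) holds and $D_n\le rh$ implies

$$\Lambda(h_n)\ge\Lambda(h)-C_0/n\ge-(C_2+3)h^4.$$

Choose $A\ge A_0$ with $c_1A^4>C_2+3$, and $h_0$ with $(C_2+3)h_0^4<1$. Then (4.10) excludes $h_n>Ah$. □

## 5. Best performances of cross-validated estimates: The compact case

By a *bump* we mean a $C^2$ density $b$ that is a nonincreasing function of $|x|$, is positive exactly on $B(0,1)$, and satisfies $\int\|\nabla^2b\|^2/b<\infty$.

**LEMMA 5.** *Under* (K1) *and* (K2), *every bump satisfies* (A2).

PROOF. Write $b(x)=b_0(|x|)$ and $g_h=b*K_h$. We first show that

$$g_{th}\le Cg_h\quad\text{for }0<t\le1,\ 0<h\le\tfrac14.\tag{5.1}$$

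If $t\ge r/4$, use $K_{th}\le t^{-d}K_h$. If $|x|<h$, use $g_{th}(x)\le b_0(0)$ and $g_h(x)\ge b_0(\frac12)$. In the remaining case, $g_{th}(x)\le b_0(|x|-rh/4)$. The ball of radius $rh/4$ about $x-(rh/2)x/|x|$ lies in both $B(x,rh)$ and $B(0,|x|-rh/4)$. Hence $g_h(x)\ge cb_0(|x|-rh/4)$, which proves (5.1).

Since $K$ is symmetric, Taylor's formula gives $|g_h-b|\le h^2\int_0^1\|\nabla^2b\|*K_{th}\,dt$. By the Cauchy–Schwarz inequality,

$$(g_h-b)^2\le h^4\Big(\int_0^1g_{th}\,dt\Big)\Big(\int_0^1\frac{\|\nabla^2b\|^2}b*K_{th}\,dt\Big).$$

With (5.1), this yields $\chi_b^2(h)\le Ch^4$ for $h\le\frac14$.

For $h>\frac14$ and $|x|\le1$, we have $g_h(x)\ge mh^{-d}\int_{B(x,r/4)}b\ge ch^{-d}$. Thus $\chi_b^2(h)\le\int b^2/g_h\le Ch^d$. □

The examples are analyzed with the union bound

$$P(D_n>h)\le n\int\exp\{-\tfrac n2\mu(B(x,h))\}\,\mu(dx).\tag{5.2}$$

PROOF OF THEOREM 1(ii). The density $f=c(1-|x|^2)_+^s$ is a bump. It has compact support, and its derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$. Hence $f\in\mathcal F_s\cap\mathcal F_4$, and Theorem 4 applies with $\tau_n=\theta_n\le\rho_n$.

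For $|x|\le1$ and $h\le1$, the ball $B(x,h)$ contains a ball of radius $h/4$ on which $1-|y|\ge c(h+1-|x|)$. So $\mu(B(x,h))\ge ch^d\{h^s+(1-|x|)^s\}$, and (5.2) gives

$$P(D_n>h)\le Cn\int_0^1u^se^{-cnh^d(h^s+u^s)}\,du\le Cn(nh^d)^{-(s+1)/s}e^{-cnh^{s+d}}.$$

Let $h=t\rho_n\le1$ with $t\ge1$. The bound is at most $C\exp(-ct^{s+1})$ when $d=1$, and at most $Cn\exp(-ct^{s+d}\log n)$ when $d\ge2$. In both cases it is at most $Ce^{-t}$ once $t$ exceeds a constant. Hence $E\min(D_n,1)^2=O(\rho_n^2)$. □

REMARK 1. Under (K1) and (K2), the rate $n^{-2/(4+d)}$ is attained by a density that lies in $\mathcal F_s$ for every $s<4$. For $d=1$, this follows from Theorem 1(ii) with $s=4$. For $d\ge2$, take the bump

$$f=cu^4\log(e/u),\qquad u=(1-|x|^2)_+.$$

Its third derivatives have modulus of continuity $O(h\log(e/h))$. Thus (2.3) holds for $h\le1$ with remainder $Ch^{4+d}\log(e/h)$. Case 2 of Lemma 3 applies with $h=\kappa\theta_n$ and $\lambda=C+C\kappa^{4+d}\log n$, and gives (A3). Moreover, $\mu(B(x,h))\ge ch^{4+d}\log(e/h)$ for $|x|\le1$ and $h\le1$. By (5.2),

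$$P(D_n>t\theta_n)\le n\exp(-ct^{3+d}\log n)\quad\text{for }1\le t\le1/\theta_n.$$

Theorem 4 now yields $EJ_n=O(n^{-2/(4+d)})$.

PROOF OF THEOREM 2(ii). We may assume that $\varepsilon_n\le1$. Let $\varphi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$\beta(x)=\sum_{k\ge0}2^{-k/32}\varphi\Big(\frac{1-|x|^2}{\varepsilon_{2^k}}\Big),\qquad b=\beta^4\Big/\int\beta^4.$$

As $\varepsilon_n$ is slow, the series and all its termwise derivatives converge uniformly. Also $\|\nabla^2b\|\le C\beta^2$. Hence $b$ is a bump in $\mathcal F_\infty$.

If $1-|y|\ge\varepsilon_n$, the term with $k=\lceil\log_2n\rceil$ shows that $b(y)\ge cn^{-1/8}$. For $|x|\le1$, this applies throughout $B((1-2\varepsilon_n)x,\varepsilon_n)$, which is contained in $B(x,3\varepsilon_n)$. Therefore

$$\int_{B(x,3\varepsilon_n)}b\ge cn^{-1/8}\varepsilon_n^d\ge n^{-1/4}\quad\text{for all }|x|\le1.\tag{5.3}$$

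For $f=b$, (5.2) gives $P(D_n>3\varepsilon_n)\le n\exp(-n^{3/4}/2)$. Apply Theorem 4. □

## 6. Divergence of the series is sufficient

We now prove Theorem 3(ii). The density will be a mixture of small copies of the bump in (5.3), placed at the vertices of a tree. The weights are chosen so that the sample tends to visit each copy before it visits any of its children.

Assume again that $\varepsilon_n\le1$, and put $\sigma(t)=\varepsilon_{\lceil e^{8t}\rceil}$. This function is nonincreasing, and $1/\sigma(t)=e^{o(t)}$. Conditions (W) and (S) become, respectively,

$$\int^\infty\sigma(t)\,dt=\infty\qquad\text{and}\qquad\int^\infty\frac{\sigma(t)}{\log t}\,dt=\infty.\tag{6.1}$$

Let $\alpha=2$ if (S) holds, and $\alpha=0$ if only (W) holds.

**LEMMA 6.** *There are nonempty finite sets $G_0=\{0\},G_1,G_2,\dots$ in $\mathbb R^d$ and numbers $e\le t_0<t_1<\cdots$ with the following properties. Here $N_k$ is the cardinality of $G_k$, $\sigma_0=1$, and $\sigma_k=\sigma(t_{k-1})$ for $k\ge1$.*

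(A) *For $k\ge1$, each point of $G_k$ has a parent in $G_{k-1}$ at distance at most $\sigma_k$.*

(B) *For $k\ge1$, $t_k=t_{k-1}+\log(2N_kt_{k-1}^\alpha)\le2t_{k-1}$.*

(C) *The balls $B(z,\sigma_k)$, $z\in G_k$, $k\ge0$, cover $\mathbb R^d$.*

PROOF. Choose $t_0\ge e$ so large that $\log\{2(\sqrt d/\sigma(t))^dt^2\}\le t$ for all $t\ge t_0$. We construct the $G_k$ successively, and define $t_k$ by the equality in (B). The inequality in (B) will follow from

$$N_k\le(\sqrt d/\sigma_k)^d.\tag{6.2}$$

We say that a point *travels* to a target if it advances along the straight segment by $\sigma_k$ at step $k$, except for a possibly shorter final step. Its position at one step is the parent of its position at the next. Every journey takes at least one step.

Enumerate the closed unit cubes of the integer lattice, and devote one round to each. In stage $0$ of a round, we retain a single point of the current set and let it travel to the center of the cube. During this stage $N_k=1$, so (6.2) holds.

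At the start of stage $j\ge1$, the current set $G_{k-1}$ consists of the centers of the dyadic subcubes of side $2^{1-j}$. There are two possibilities.

*Case 1: $\sigma_k>\sqrt d\,2^{-j}$.* Since $\sigma_{k-1}\ge\sigma_k$, the balls $B(z,\sigma_{k-1})$, $z\in G_{k-1}$, cover the cube. The round ends.

*Case 2: $\sigma_k\le\sqrt d\,2^{-j}$.* Each point splits into $2^d$ points. These travel simultaneously to the centers of the $2^d$ subcubes of side $2^{-j}$, each at distance $\sqrt d\,2^{-j-1}$. Throughout this stage there are at most $2^{dj}$ points, so (6.2) holds. The sum of the numbers $\sigma_k$ over the steps of the stage is at most $2\sqrt d\,2^{-j}$.

It remains to show that every round ends. If one does not, it contains all the remaining steps, of which there are infinitely many. Its stage $0$ contributes a finite amount to $\sum\sigma_k$, since the distance to be traveled is finite. Consequently,

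$$\sum_k\sigma_k\log(2N_k)\le C+C\sum_{j\ge1}j2^{-j}<\infty.\tag{6.3}$$

On the other hand, $t_k\ge k\log2\to\infty$. If $\alpha=0$, then

$$\int_{t_{k-1}}^{t_k}\sigma(t)\,dt\le\sigma_k\log(2N_k).$$

If $\alpha=2$, then

$$\int_{t_{k-1}}^{t_k}\frac{\sigma(t)}{\log t}\,dt\le\sigma_k\{\log(2N_k)+2\}\le4\sigma_k\log(2N_k).$$

In either case, (6.3) contradicts (6.1). □

PROOF OF THEOREM 3(ii). With $b$ as in (5.3), define

$$f(x)=\sum_{k\ge0}p_k\sum_{z\in G_k}\sigma_k^{-d}\,b\Big(\frac{x-z}{\sigma_k}\Big),\qquad p_k=\kappa e^{-t_k},$$

where $\kappa$ is the normalizing constant. By (B),

$$N_kp_k=\frac{p_{k-1}}{2t_{k-1}^\alpha}\le\frac{p_{k-1}}2.\tag{6.4}$$

Since $1/\sigma(t)=e^{o(t)}$ and $t_k\ge k\log2$, it follows that

$$N_kp_k\sigma_k^{-q}\le C_q2^{-k/2}\quad\text{for every }q\ge0.\tag{6.5}$$

Thus $f$ is well defined and belongs to $\mathcal F_\infty$, so it satisfies (A3). It is everywhere positive by (C). The components of generation $k$ vanish outside $B(0,k+1)$, so (6.5) gives (A1). Finally, by convexity of $(u,v)\mapsto(u-v)^2/v$, scaling, Lemma 5 and (6.5),

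$$\chi_f^2(h)\le\sum_kN_kp_k\,\chi_b^2(h/\sigma_k)\le Ch^4(1+h)^d.$$

Hence Theorem 4 applies, and we need only bound $D_n$.

For a given large $n$, call a component of generation $k$ *heavy* if $p_k\ge n^{-1/2}$, and *light* otherwise. The root is heavy. By (5.3) and $\sigma_k\le1$,

$$\mu(B(x,3\varepsilon_n))\ge n^{-3/4}\quad\text{on the support of every heavy component.}\tag{6.6}$$

For a light component, (B) gives $e^{8t_{k-1}}\ge e^{4t_k}>\kappa^4n^2\ge n$. Therefore its radius, and the distance from its center to that of its parent, are at most $\varepsilon_n$.

Let $x$ lie in the support of a light component of generation $k$, and let $\ell\ge1$. If the first $\ell$ ancestors of this component are light, the $\ell$th is supported within distance $(\ell+2)\varepsilon_n$ of $x$. Its weight is $p_{k-\ell}\ge2^{\ell-1}p_{k-1}$. Otherwise, the center of a heavy ancestor lies within $(\ell+1)\varepsilon_n$ of $x$, and (6.6) applies there. In both cases,

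$$\mu\big(B(x,(\ell+4)\varepsilon_n)\big)\ge\min(n^{-3/4},\,2^{\ell-1}p_{k-1}).\tag{6.7}$$

*The bound in the mean.* Since $p_{k+1}\le p_k/2$, the sum $\sum_kup_ke^{-up_k}$ is bounded uniformly in $u>0$. By (5.2), (6.4), (6.6) and (6.7),

$$\begin{aligned}P\big(D_n>(\ell+4)\varepsilon_n\big)&\le ne^{-n^{1/4}/2}+\sum_{k\ge0}np_k\exp(-2^{\ell-2}np_k)\\&\le ne^{-n^{1/4}/2}+C2^{-\ell}\end{aligned}$$

for all $\ell\ge1$. Hence $E\min(D_n,1)^2=O(\varepsilon_n^2)$. Since $\varepsilon_n$ is slow, Theorem 4 gives $EJ_n=O(\varepsilon_n^2)$.

*The almost sure bound.* Let $\alpha=2$. Generate each observation by first drawing its component. Call a component other than the root *premature* if it is drawn before its parent in the infinite sequence of draws. For generation $k$, this has probability $p_k/(p_k+p_{k-1})$. By (6.4), the expected number of premature components is at most

$$\sum_{k\ge1}\frac{N_kp_k}{p_{k-1}}=\sum_{k\ge1}\frac1{2t_{k-1}^2}<\infty.$$

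Almost surely, then, every premature component is heavy for all large $n$. For such $n$, an observation from a light component with a light parent has an earlier observation within distance $3\varepsilon_n$.

Every other observation $X_j$ comes from a component that is heavy or has a heavy parent. By (6.6), it satisfies $\mu(B(X_j,5\varepsilon_n))\ge n^{-3/4}$. The probability that some such $X_j$, $j\le n$, has no neighbor within $5\varepsilon_n$ is at most $n\exp(-n^{1/4}/2)$, which is summable. Thus $D_n\le5\varepsilon_n$ eventually a.s., and Theorem 4 gives $J_n=O(\varepsilon_n^2)$ a.s. □

REMARK 2. The lower bounds use no property of $h_n$ other than (1.1). They therefore hold for every selector that keeps $L_n(h_n)$ finite, including those obtained by adding a finite penalty to $L_n$. Under (K2), the examples show that no such modification can improve the best rates found here. The lower bounds do not cover kernels with unbounded support, or criteria that omit some observations.
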